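# Separated Continuous Linear Programs with Randomly Perturbed Rates: a Subexponential Algorithm and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study separated continuous linear programs with linear data and $n$ sign-constrained states and controls. The matrices have entries in $[-1,1]$, and the exogenous rates are perturbed at random by at most $\epsilon$. We make Weiss's feasibility and boundedness assumption, and measure it by a duality gap $W$. With high probability the optimal solution of the perturbed problem has at most $(1+W/\epsilon^2)2^{O(\sqrt{n\log n})}$ intervals. For rational data it can be computed exactly in time polynomial in this bound and the input length. The order of the exponent is best possible, even when $W/\epsilon^2$ is polynomial and the boundary data are fixed before the perturbation is drawn.

**Key words.** Continuous linear programming, smoothed analysis, exact algorithms

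## 1. Introduction

Continuous linear programming goes back to Bellman [4]. Anderson [2] singled out the separated problems, in which each constraint involves either the controls or their integrals. Pullan [13–15] described their optimal solutions, proved strong duality, and gave a method based on successive discretizations. Fleischer and Sethuraman [9] obtained approximation schemes.

Weiss [19] gave the first finite exact algorithm, for the problem

$$
\text{SCLP}\qquad
\begin{aligned}
\max\ &\int_0^T\big((\gamma+(T-t)c)'u(t)+d'y(t)\big)\,dt\\
\text{s.t. }&\int_0^tGu(s)\,ds+Fy(t)+x(t)=\alpha+at,\\
&Hu(t)=b,\qquad x(t),u(t)\ge0,\quad t\in[0,T].
\end{aligned}\tag{1}
$$

The matrices $G,H,F$ have sizes $K\times J$, $I\times J$, $K\times L$, and we put $n=K+J$. We call $a,b,c,d$ the *rates* and $\alpha,\gamma,T$ the *boundary data*.

Weiss's algorithm resolves degeneracy by adding small independent uniform noise to the rates. His main theorem bounds the number of pivots by $2^{2^n}$, and each solution has at most $2^n$ intervals. Shindin and Weiss [17] extended the method to impulse controls, and an implementation [16] performs well in practice. Exponentially many intervals do occur, because (1) contains parametric linear programming [11].

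We determine what the random perturbation does to the complexity of (1). Under Weiss's feasibility and boundedness assumption, with the gap $W$ defined in Section 3.1 and matrix entries in $[-1,1]$, we show the following.

- With probability at least $1-2^{-n}$, the perturbed problem has at most $(1+W/\epsilon^2)2^{O(\sqrt{n\log n})}$ intervals, for all admissible boundary data at once.
- For rational data and a given horizon, exact primal and dual solutions can be found in time polynomial in this bound and the input length.
- There are fixed problems, with $W/\epsilon^2$ polynomial in $n$, whose perturbations have $2^{\Omega(\sqrt{n\log n})}$ intervals with probability at least $1-1/n$.

This is a smoothed analysis in the sense of Spielman and Teng [18], with the matrices left unperturbed. For ordinary linear programs, polynomial bounds are known under perturbations of this kind, given scaling assumptions [3]. Superpolynomial smoothed lower bounds are known for particular algorithms, such as policy iteration [5]. Our lower bound concerns the unique optimal solution, so it applies to every algorithm that lists the intervals.

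Section 2 specializes the upper bound to fluid networks. Section 3 states the results and bounds the number of intervals. Section 4 gives the algorithm, Section 5 constructs the example, and Section 6 discusses the scope of the results.

## 2. Applications

In the fluid model of a multiclass queueing network, $F$ is absent, $\gamma=0$ and $\alpha\ge0$. The matrix $H$ consists of nonnegative processing times and an identity block for idling. Suppose that every column of $H$ has an entry of at least $m_0>0$, and that $a\ge0$ and $b>0$ after the perturbation.

Assumption 1 below then holds. For its primal solution let all servers idle. For its dual solution take $p=0$, and let $\dot r$ solve the dual of $\max\{c'u:Hu=b,\ u\ge0\}$. This gives
$$W\le 2\|c\|_\infty\|b\|_1/m_0 .$$
So if $\|c\|_\infty$, $\|b\|_1$, $1/m_0$ and $1/\epsilon$ are at most $2^{O(\sqrt{n\log n})}$, then with high probability the optimal control has $2^{O(\sqrt{n\log n})}$ switches, from every initial state and for every horizon.

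## 3. Theory

Throughout, $n\ge2$, $H$ has full row rank and $F$ has full column rank. Hence $K+I\le n$ and $J+L\le n$. Logarithms are to base 2, and $U(t)=\int_0^tu$.

### 3.1. Duality

The symmetric dual of (1) runs in reversed time:

$$
\begin{aligned}
\min\ &\int_0^T\big((\alpha+(T-t)a)'p(t)+b'r(t)\big)\,dt\\
\text{s.t. }&\int_0^tG'p(s)\,ds+H'r(t)-q(t)=\gamma+ct,\\
&F'p(t)=d,\qquad p(t),q(t)\ge0 .
\end{aligned}\tag{2}
$$

Weak duality holds. A feasible pair is *complementary* if $x(t)'p(T-t)=u(t)'q(T-t)=0$ almost everywhere. Such a pair is optimal and has no duality gap [19, Proposition 1 and Corollary 1].

Differentiating the constraints gives the *rates equations*
$$
Gu+F\dot y+\dot x=a,\quad Hu=b;\qquad G'p+H'\dot r-\dot q=c,\quad F'p=d. \tag{3}
$$
All their solutions satisfy
$$
(a'p+b'\dot r)-(c'u+d'\dot y)=p'\dot x+\dot q'u. \tag{4}
$$
We call $p_k$ the *partner* of $\dot x_k$, and $\dot q_j$ the partner of $u_j$. The following two assumptions are those of [19].

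**Assumption 1 (Feasibility and boundedness).**

*(i) The programs $\max\{d'y:Fy+x=\alpha,\ x\ge0\}$ and $\min\{b'r:H'r-q=\gamma,\ q\ge0\}$ have optimal solutions, with slack vectors $x^0,q^0$.*

*(ii) The equations (3) have a solution with $u,\dot x,p,\dot q\ge0$ and $u'q^0=p'x^0=0$.*

Let $W\ge0$ be the least value of (4) over the solutions in (ii). It is the value of an ordinary linear program and does not depend on $T$.

**Assumption 2 (Non-degeneracy).** *The vector $(a,b)$ is not a combination of fewer than $K+I$ columns of the primal system in (3). The vector $(c,d)$ is not a combination of fewer than $J+L$ columns of the dual system.*

**Theorem 1 (Weiss [19, Theorems 1 and 3]).** *Under Assumptions 1 and 2, problems (1) and (2) have a complementary pair with $u,p$ piecewise constant and $x,y,q,r$ continuous and piecewise linear, with finitely many pieces. The optimal solutions are unique up to null sets.*

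The *intervals* of this solution are the maximal time intervals on which all its controls and slopes are constant. We denote their endpoints by $0=t_0<\dots<t_N=T$.

### 3.2. Main results

An *$\epsilon$-perturbation* adds to each coordinate of $a,b,c,d$ an independent random variable, uniform on $(-\epsilon,\epsilon)$. In its *discrete form*, we cut $(-\epsilon,\epsilon)$ into $2^{6n}$ equal cells and round each variable to the midpoint of its cell. All our probability estimates hold for both forms. Assumption 1 and $W$ always refer to the perturbed data.

**Theorem 2.** *There are an absolute constant $C_0$ and a deterministic algorithm with the following property. Let $G,H,F$ have entries in $[-1,1]$, and apply an $\epsilon$-perturbation to arbitrary rates. With probability at least $1-2^{-n}$, Assumption 2 holds, and for all boundary data that satisfy Assumption 1:*

*(i) The optimal solution has at most*
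$$N^*=(1+W/\epsilon^2)\,2^{C_0\sqrt{n\log n}}$$
*intervals.*

*(ii) If the perturbed data are rational, with total bit length $\mathcal L$, the algorithm computes exact optimal solutions of (1) and (2) in $(N^*\mathcal L)^{O(1)}$ bit operations.*

**Theorem 3.** *There are constants $c_1,C_1>0$ with the following property. For infinitely many $n$ there are a rational $\epsilon\ge n^{-C_1}$ and a problem (1), with rational data of polynomial length and matrix entries in $[-1,1]$, such that:*

*(i) Every $\epsilon$-perturbation satisfies Assumption 1, with $W\le n$.*

*(ii) With probability at least $1-1/n$, the perturbed problem has a unique optimal solution, and this solution has at least $2^{c_1\sqrt{n\log n}}$ intervals.*

The proof of Theorem 2 is completed in Section 4.3. Theorem 3 is proved in Section 5.

### 3.3. Base sequences

A *basis* $B$ is a set of $K+I$ primal variables of (3) that has independent columns and includes all of $\dot y$. There are at most $2^n$ bases. Let $w^B$ be the part $(u,\dot y)$ of the basic solution, and let $V_B=(c,d)'w^B$ be its *value*.

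Two bases are *adjacent* if they differ by one exchange. A *descending path* is a sequence of bases with strictly decreasing values in which consecutive bases are adjacent. No sign conditions are imposed on these bases.

The next proposition extends the monotonicity property [19, Corollary 3] to boundary data at which consecutive optimal bases need not be adjacent.

**Proposition 1.** *Under Assumptions 1 and 2, the primal rates on the $i$th interval are the basic solution of a basis $B_i$, and there $a'p+b'\dot r=V_{B_i}$. The sequence $B_1,\dots,B_N$ is a subsequence of a descending path from $B_1$ to $B_N$. Moreover $V_{B_1}-V_{B_N}\le W$.*

*Proof.* We mark the rates on the $i$th interval by a superscript $i$. If $p^i_k>0$, then $x_k$ vanishes on the closed interval, so $\dot x^i_k=0$. Likewise $u_j^i>0$ implies $\dot q_j^i=0$. Thus each of the $n$ pairs of partners has at most one nonzero member.

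By Assumption 2, at least $K+I-L$ primal members and at least $J+L-I$ dual members are nonzero. These numbers add up to $n$, so both are exact. The nonzero primal members, together with $\dot y$, have independent columns, again by Assumption 2. They form a basis $B_i$, and every nonbasic variable has a nonzero partner. By (4), the dual value is $V_{B_i}$. A basis determines both sets of rates, so $B_i\ne B_{i+1}$.

Every variable in $B_{i+1}\setminus B_i$ is positive on interval $i+1$ and has a positive partner on interval $i$. For $\dot x_k$ this holds because $p^i_k>0$ forces $x_k(t_i)=0$. For $u_j$ it holds because $u_j^{i+1}>0$ forces $q_j(T-t_i)=0$, and interval $i$ comes next in dual time.

Now maximize $c'u+d'\dot y$ over the primal equations (3), with the following restrictions. Variables outside $B_i\cup B_{i+1}$ are zero. Variables in $B_i\cap B_{i+1}$ are free. Each remaining variable is zero or has the sign that it has in the one of these two bases that contains it.

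Both bases are feasible for this program. By (4) and the preceding signs, the basic solution of $B_i$ is its only maximizer. Start the simplex method at $B_{i+1}$, keeping the free variables basic. No pivot is degenerate, by Assumption 2. The method therefore reaches $B_i$ through adjacent bases of strictly increasing value. Reversing and joining these paths gives the descending path.

Finally, let bars denote a solution in Assumption 1 that attains $W$. Whenever $F'p=d$ and $Fy+x=\alpha$, we have $p'x=p'\alpha-d'y$. Hence
$$\bar p'x(0)+(p^1)'x^0=\bar p'x^0+(p^1)'x(0)=0 .$$
It follows that $\bar p'x(0)=0$, and so $\bar p'\dot x^1\ge0$. Then (4) gives $V_{B_1}\le a'\bar p+b'\dot{\bar r}$. Symmetrically, $\bar u'q(0)=0$ and $V_{B_N}\ge c'\bar u+d'\dot{\bar y}$. Subtracting gives the last claim. □

### 3.4. Perturbation of the rates

As in the smoothed analysis of local search [8], we show that many independent small changes of value are unlikely to occur together.

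**Lemma 1.** *Let $Z$ be uniform on an axis-parallel cube of side $2\epsilon$ in dimension at most $n$. Suppose each of the vectors $v_1,\dots,v_h$ has Euclidean distance at least $\rho$ from the span of its predecessors. Then*
$$\Pr\big(|v_i'Z|\le\eta\text{ for all }i\big)\le\big(\sqrt n\,\eta/(\rho\epsilon)\big)^h .$$

*Proof.* The Gram determinant of the $v_i$ is at least $\rho^{2h}$. By the Cauchy–Binet formula, some $h\times h$ minor has absolute value at least $(\rho/\sqrt n)^h$. Condition on the coordinates of $Z$ outside this minor. The other coordinates must lie in a set of volume at most $(2\eta\sqrt n/\rho)^h$, and their density is $(2\epsilon)^{-h}$. □

**Proposition 2.** *Let $G,H,F$ have entries in $[-1,1]$. With probability at least $1-2^{-n}$, an $\epsilon$-perturbation satisfies Assumption 2 and has the following property. For every $\Delta\ge0$, a descending path along which the value falls by at most $\Delta$ has at most $(1+\Delta/\epsilon^2)2^{C_0\sqrt{n\log n}}$ bases.*

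*Proof.* We begin with the continuous form, in which Assumption 2 holds almost surely. Put
$$
h=\Big\lceil\sqrt{n/\log n}\Big\rceil,\quad \lambda=2^{-(2n+2)/h},\quad Q=(5n^2)^h,\quad \rho=\frac{\lambda\epsilon}{n^3},\quad \eta=\frac{\lambda\rho\epsilon}{nQ}.
$$
Let $\mathcal A=\{w=(u,\dot y):Hu=b\}$. For $w\in\mathcal A$, let $\xi(w)=(u,\ a-Gu-F\dot y)\in\mathbb R^n$. Each coordinate of $\xi$ is $\sqrt n$-Lipschitz. Define
$$Z(w)=\{i:|\xi_i(w)|\le\sqrt n\rho\}.$$
Every basis has $n_0=J+L-I$ nonbasic variables.

*(a) With probability at least $1-2^{-n-2}$, we have $|Z(w)|<n_0+h$ for all $w\in\mathcal A$.*

If $Z(w)$ contains $n_0+h$ indices, then $(a,b)$ is within $n^2\rho$ of the span of the other $K+I-h$ columns of the primal system. Apply Lemma 1 to $h$ orthonormal vectors orthogonal to this span. Summing over the index sets bounds the probability by $2^n(n^{5/2}\rho/\epsilon)^h\le2^{-n-2}$. From now on, fix $(a,b)$ for which (a) holds.

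*(b) Few bases lie near a flat of low dimension.*

Let $S\subseteq\mathcal A$ be an affine subspace of dimension less than $h$. Say that $B$ is *near* $S$ if $w^B$ is within $\rho$ of some $w\in S$. In that case all nonbasic indices of $B$ belong to $Z(w)$.

A family of $l$ affine functions on $\mathbb R^e$ has at most $(2l+1)^e$ sign vectors, by the recursion $f(l,e)\le f(l-1,e)+2f(l-1,e-1)$. The set $Z(w)$ is determined by the signs of the $2n$ functions $\xi_i\pm\sqrt n\rho$. It therefore takes at most $(5n)^{h-1}$ values on $S$. By (a), each value has at most $n^{h-1}$ subsets of size $n_0$.

Hence at most $(5n^2)^{h-1}$ bases are near $S$. A basis has at most $n^2$ neighbors, so at most $Q$ bases are adjacent to a basis near $S$.

*(c) With probability at least $1-2^{-n-2}$, no chain is level.*

Call $A_0,\dots,A_h$ a *chain* of bases if, for each $i\ge1$, the basis $A_i$ is not near
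$$S_{i-1}=\operatorname{aff}(w^{A_0},\dots,w^{A_{i-1}})$$
but is adjacent to a basis near $S_{i-1}$. Call the chain *level* if $|V_{A_i}-V_{A_0}|\le\eta$ for all $i$.

The set of chains does not depend on $(c,d)$, and by (b) it has at most $2^nQ^h$ members. Lemma 1 applies to the vectors $w^{A_i}-w^{A_0}$. The probability that some chain is level is therefore at most
$$2^nQ^h\big(\sqrt n\,\eta/(\rho\epsilon)\big)^h\le2^{-n-2}.$$

*(d) If no chain is level, every connected set of bases whose values differ by at most $\eta$ has at most $Q$ members.*

Take a larger such set, and any $A_0$ in it. Suppose $A_0,\dots,A_{i-1}$ have been chosen, with $i\le h$. By (b), some but not all members of the set are near $S_{i-1}$. Connectedness supplies $A_i$. This produces a level chain, which proves (d).

Now cut the range of values on a descending path into pieces of length $\eta$. By (d), the path has at most $Q(1+\Delta/\eta)$ bases. This is the required bound, because
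$$Q/\eta=n^4Q^2\,2^{(4n+4)/h}\epsilon^{-2}=2^{O(\sqrt{n\log n})}\epsilon^{-2}.$$

For the discrete form, the conclusion of (d) depends only on the signs of the functions $V_B-V_{\tilde B}-\eta$, over pairs of bases. Assumption 2 follows from the nonvanishing of at most $2\cdot4^n$ nonzero linear forms. Altogether these are at most $3\cdot4^n$ functions, each affine in every single rate. Round the rates one at a time; there are at most $2n$ of them. One rounding changes a given sign with probability at most $2\cdot2^{-6n}$. The added failure probability is at most $12n2^{-4n}\le2^{-n-1}$. □

## 4. Algorithm

In this section the data are rational and satisfy Assumptions 1 and 2. The algorithm adapts a time grid, as in [12, 13]. It uses geometric grids, as in [9], and alternates refinement with coarsening, as adaptive wavelet methods do [6].

### 4.1. Description

A *grid* is a finite set $P\subseteq[0,T]$ that contains $0$ and $T$. Let $\mathrm{LP}(P)$ be problem (1) restricted to $U,x,y$ that are continuous and linear between the points of $P$. Let $\mathrm{LP}^*(P)$ be the same restriction of (2) to the grid $T-P$. Both are ordinary linear programs. Let $\operatorname{gap}(P)\ge0$ be the difference of their values.

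Start with $P=\{0,T\}$ and $\eta=1+\operatorname{gap}(P)$. In round $m=0,1,2,\dots$ perform three steps.

**Coarsening.** Solve $\mathrm{LP}(P)$, and let $\phi=c'U+d'y$ for its solution. Put $s_0=0$. Given $s_j<T$, let $s_{j+1}$ be the largest $s\in P$ for which there is an affine $\ell\ge\phi$ on $[s_j,s]$ with
$$\int_{s_j}^s(\ell-\phi)\le2\eta .$$
Each test is a linear program in two variables, and the next point of $P$ always passes. Let $S=\{s_j\}$.

**Rounding.** Replace each point of $S$ by a nearest fraction with denominator at most $2^{\lfloor m/5\rfloor}$. Keep the fractions in $[0,T]$, and add $0$ and $T$. If this grid has gap zero, output its two solutions and stop.

**Refinement.** For $\nu=1,2,4,\dots$ form
$$P_\nu=\{s+jT2^{-i}:\ s\in S,\ |j|\le\nu,\ 0\le i\le\nu\}\cap[0,T],$$
with $i,j$ integers, until $\operatorname{gap}(P_\nu)\le\eta/2$. Then replace $P$ by $P_\nu$ and $\eta$ by $\eta/2$.

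By weak duality, any output is optimal.

### 4.2. Verification

Write $V_i=V_{B_i}$ and $\Delta_i=V_i-V_{i+1}>0$. Stars denote the optimal solution. The function $\phi^*=c'U^*+d'y^*$ has slope $V_i$ on the $i$th interval. The objective of (1) equals $\gamma'U(T)+\int_0^T\phi$.

**Proposition 3.** *Both grid programs are feasible. If $t_i$ lies in a cell of $P$ of length $l_i$, then*
$$\operatorname{gap}(P)\le\tfrac14\sum_{i<N}\Delta_il_i^2 .$$

*Proof.* Interpolate $U^*,x^*,y^*$ linearly on $P$. The result is feasible and has the same $U(T)$. Up to an affine function, $\phi^*=-\sum_i\Delta_i(t-t_i)^+$. Interpolation raises the integral of $(t-t_i)^+$ by at most $l_i^2/8$. The primal loss is therefore at most $\frac18\sum\Delta_il_i^2$. By Proposition 1, the dual function $a'\int_0^tp+b'r(t)$ has slopes $V_N,\dots,V_1$, so the dual loss has the same bound. □

**Proposition 4.** *If $\operatorname{gap}(P)\le\eta$, then coarsening yields $|S|\le2N+1$ and*
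$$\Delta_i\operatorname{dist}(t_i,S)^2\le32N^2\eta\qquad(1\le i<N). \tag{5}$$

*Proof.* We first patch the grid solution with the optimal one, a device taken from Pullan [13]. Let $e=\phi-\phi^*$. Fix $\mathcal I=[t_{i-1},t_i]$, and let $e$ attain its maximum on $\mathcal I$ at $\hat t$.

Define $f(t)=t$ outside $\mathcal I$. On $\mathcal I$, let $f$ move at speed 2 from $t_{i-1}$ to $\hat t$, rest there for time $|\mathcal I|/2$, and move at speed 2 to $t_i$. Both $f(t)$ and $2t-f(t)$ are nondecreasing and map $\mathcal I$ into itself. Hence
$$\tfrac12(U,x,y)(f(t))+\tfrac12(U^*,x^*,y^*)(2t-f(t))$$
is feasible for (1). Since $\phi^*$ is affine on $\mathcal I$, its objective minus the optimum equals
$$\tfrac12\Big(\gamma'(U-U^*)(T)+\int_0^Te(f(t))\,dt\Big)\le0 .$$
On the other hand, $\gamma'(U-U^*)(T)+\int_0^Te\ge-\eta$. Subtracting gives $\frac12\int_{\mathcal I}(e(\hat t)-e)\le\eta$. Thus $\ell_i=\phi^*+e(\hat t)$ is an affine majorant of $\phi$ on $\mathcal I$, with slope $V_i$, and
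$$\int_{\mathcal I}(\ell_i-\phi)\le2\eta .$$

Consequently a coarsening step that starts in $\mathcal I$ reaches at least the last point of $P\cap\mathcal I$. Each $[t_{i-1},t_i)$ therefore contains at most two points of $S$, and $|S|\le2N+1$.

Let $h=\operatorname{dist}(t_i,S)>0$. Let $\ell$ be the majorant used for the cell of $S$ around $t_i$, and let $v$ be its slope. Each of $[t_i-h,t_i]$ and $[t_i,t_i+h]$ meets some optimal interval, say the $j$th, in a segment of length at least $h/N$. On that segment $\int|\ell-\ell_j|\le4\eta$.

An affine function of slope $\sigma$ has $L^1$ norm at least $|\sigma|l^2/4$ on a segment of length $l$. Hence $|v-V_j|\le16N^2\eta/h^2$. This holds for one $j\le i$ and for one $j>i$. The $V_j$ decrease, so (5) follows. □

### 4.3. Completing the proof of Theorem 2

Part (i) follows from Propositions 1 and 2. For (ii), "polynomial" means polynomial in $N$ and $\mathcal L$. We use three standard facts [10]: linear programs are solvable in polynomial time, a feasible rational linear system has a solution of polynomial length, and nearest fractions with bounded denominator can be found in polynomial time.

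The basic rates and the $\Delta_i$ have polynomial length. So do the $t_i$. To see this, fix $B_1,\dots,B_N$, and treat the interval lengths and $x(0),y(0),q(0),r(0)$ as unknowns. Require nonnegative lengths with sum $T$, the equations of (1) and (2) at time zero, and nonnegative $x,q$ at all breakpoints. Require also that $x_k$ or $q_j$ vanish at both ends of interval $i$ whenever $p^i_k$ or $u^i_j$, respectively, is positive. This linear system is feasible. Each of its solutions gives a complementary pair, which is the unique optimal one.

Consider a refinement step, and let $h_i=\operatorname{dist}(t_i,S)$. Take the finest progression in $P_\nu$ that reaches $t_i$ from its nearest point of $S$. It shows that $t_i$ lies in a cell of length at most $\max(2h_i/\nu,\ T2^{-\nu})$. Propositions 3 and 4 give
$$\operatorname{gap}(P_\nu)\le\frac{32N^3\eta}{\nu^2}+\frac{T^2(V_1-V_N)}{4^{\nu+1}} .$$
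The step thus ends with $\nu$ polynomial in $N,\mathcal L,m$. Each grid has $O(N\nu^2)$ points. These are multiples of $T2^{-\bar\nu}$, where $\bar\nu$ is the largest $\nu$ used so far. Round $m$ therefore takes time polynomial in $N,\mathcal L,m$.

Let $R=2^{\lfloor m/5\rfloor}$. Since $\eta$ halves in every round, after polynomially many rounds two things hold. Every $t_i$ has denominator at most $R$, and (5) gives $h_i<1/(2R^2)$. Distinct fractions with denominators at most $R$ are at least $1/R^2$ apart. The rounded grid then contains all the $t_i$, so its gap is zero and the algorithm stops. □

## 5. An Example with Many Intervals

We now prove Theorem 3. The example contains a parametric linear program with very many breakpoints, which appear only if its right-hand side $z(t)$ follows a prescribed path with exponential accuracy. The noise adds to $z$ a drift far larger than this accuracy allows.

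The rest of the problem makes the optimal solution measure this drift and cancel it, one digit at a time, on ever shorter periods before $T$. The digits are taken in a base slightly below 2, as in the robust encoders of [7].

### 5.1. The data

Let $C$ be a sufficiently large absolute integer, and then let $k$ be sufficiently large. Put
$$\omega=k^{-C},\qquad \epsilon=\omega^7,\qquad m=2k,\qquad M=6k,\qquad D=\lceil2k\log(1/\omega)\rceil\le k^2 .$$

In this section $\|\cdot\|$ is the $\ell_1$ norm. The symbol $O^*(A)$ denotes a quantity of norm at most $k^{O(1)}A$, where the exponent depends neither on $C$ nor on the index $i$ below. Thus $O^*(\sqrt\omega)$ is smaller than any fixed constant that we need.

Let $K=k(M+1)+m+2mD$, and define
$$\delta_i=K\epsilon\Big(\frac{1+1/D}{2}\Big)^i,\qquad \tau_0=1,\qquad \tau_i=\delta_{i-1}\tau_{i-1}\ \ (1\le i\le D),\qquad \tau_{D+1}=\omega^2\tau_D .$$

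**States.** We define a matrix $E$ with $K$ columns, and a cost vector $g>0$. The rows of $E$ form blocks $0,\dots,D$ of $m$ rows each. The unit vectors of block $i$ are $\mathbf e^i_l$. In block 0 we also label the rows by $(j,1),(j,2)$, for $1\le j\le k$. There are three kinds of columns.

(a) For $1\le j\le k$ and $0\le\nu\le M$, with $\theta_\nu=\nu/M$, the state $x_{j\nu}$ has cost $1-\omega^2\theta_\nu(1-\theta_\nu)$ and column
$$(1-\theta_\nu)\mathbf e^0_{j,1}+\theta_\nu\mathbf e^0_{j,2}+\mathbf 1_{\{\nu\text{ odd},\,j<k\}}\,\omega^2\big(\mathbf e^0_{j+1,1}-\mathbf e^0_{j+1,2}\big).$$

(b) For each $l$ there is a state with cost 1 and column $-\mathbf e^0_l$.

(c) For $1\le i\le D$ and each $l$, the states $x^+_{il}$ and $x^-_{il}$ have cost $\omega^2$. Their columns are $\mathbf e^i_l$ and $-\mathbf e^i_l-2\delta_i\omega^{-2}\mathbf e^0_l$.

All unit vectors occur as columns, so we can write $E=[\,\mathrm{Id}\ \ E_1\,]$.

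**Controls.** The controls form groups $1,\dots,D+1$. The equations $Hu=b$ say that the controls of group $i$ sum to $b_i$.

In $\mathbb R^m$, let $v_1,\dots,v_m$ be the unit vectors divided by $20m$, and let $v_0=-\sum_{j\ge1}v_j$. Put $\lambda=2\omega^2$. Let $w(\vartheta)\in\mathbb R^m$ have first pair of coordinates $\lambda(1-\vartheta,\vartheta)$, and $j$th pair $\lambda^j(\frac34,\frac14)$ for $j\ge2$.

Each control of group $i$ has a type, coefficients $\gamma$ and $\hat c$, and a column in a matrix $\hat G$ with the same rows as $E$.

| Type | $\gamma$ | $\hat c$ | Columns for $i\le D$ | Column for $i=D+1$ |
|---|---|---|---|---|
| 1 | $-\tau_i/\omega$ | $1$ | $\omega^4v_j$ in block $i$, for $0\le j\le m$ | zero |
| 2 | $0$ | $0$ | $v_j$ in both blocks $0$ and $i$, for $0\le j\le m$ | $\omega^2w(\frac14)$ in block 0 |
| 3 | $\tau_i$ | $-1$ | one column: $\delta_i\mathbf 1$ in block 0 and $\omega^2\mathbf 1$ in block $i$ | $w(\frac34)$ in block 0 |

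The unperturbed problem (1) has
$$F=\begin{bmatrix}-E_1\\ \mathrm{Id}\end{bmatrix},\quad G=-\begin{bmatrix}\hat G\\0\end{bmatrix},\quad d=F'g,\quad c=\hat c+G'g,\quad a=\alpha=0,\quad b=\mathbf 1,\quad T=1 .$$
Its matrix entries lie in $[-1,1]$, its data have polynomial length, and $n=\Theta(k^2\log k)$.

Perturbing $d$ amounts to perturbing the costs $g$ of the columns of $E_1$, and this leaves $G'g$ unchanged. Perturbing $c$ amounts to perturbing $\hat c$. From now on $a,b,\hat c,g$ denote the perturbed values.

The range of $F$ is the kernel of $E$. Hence the state equation is equivalent to
$$Ex(t)=tEa+\hat GU(t).$$

*Proof of Theorem 3(i).* Since $g>0$ and $\alpha=0$, we have $x^0=0$. The vector $q^0$ vanishes exactly at the controls of type 3. Use only these controls. The columns of kinds (b) and (c) and the unit columns give a solution $\dot x\ge0$ of $E\dot x=Ea+\hat Gu$ with $\dot x=O^*(\omega^2)$. For the dual take $p=g$ and $\dot r=(1+\epsilon)\mathbf 1$, so that $\dot q=H'\dot r-\hat c\ge0$. By (4), $W\le1+3(D+1)\le n$. □

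### 5.2. Optimality conditions

Suppose that Assumption 2 holds, and take the pair of Theorem 1. Let $s=1-t$ be the time to go. We write $z[s]$ for $z(1-s)$. Dots always denote derivatives with respect to $t$.

Since $F'p=F'g$, we can write $p=g-E'\pi$, where $\pi$ has blocks $\pi^0,\dots,\pi^D$. Put $\mu_i=x_i^+-x_i^-\in\mathbb R^m$. Let $z$ be the contribution of the states (a) and (b) to block 0 of $Ex$. Then
$$\mu_i=t(Ea)_i+(\hat GU)_i,\qquad z=t(Ea)_0+(\hat GU)_0+\sum_{i=1}^D2\delta_i\omega^{-2}x_i^- . \tag{6}$$

For the columns (c), the condition $p\ge0$ confines $\pi^i_l$ to an interval with endpoints $\pm\omega^2+O^*(\omega^5)$. By complementarity, $x^+_{il}$ and $x^-_{il}$ are never both positive. So $x_i^-$ is the negative part of $\mu_i$, and
$$\|\pi^i\|_\infty\le2\omega^2,\qquad \mu_i'\pi^i\ge\tfrac12\omega^2\|\mu_i\|\qquad(i\ge1). \tag{7}$$

The states (a) and (b) are complementary to the feasible dual vector $\pi^0$. They therefore form a cheapest nonnegative representation of $z$. Their columns include $\pm\mathbf e^0_l$, and have norm at most $1+2\omega^2$ and cost at least $1-\omega^2/4-\epsilon$. Hence
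$$\|\pi^0\|_\infty\le1+\epsilon,\qquad z'\pi^0\ge(1-3\omega^2)\|z\| . \tag{8}$$
The nonnegative numbers $(1+\epsilon)|z_l|-\pi^0_lz_l$ thus sum to at most $4\omega^2\|z\|$. This gives
$$|z_l|>8\omega^2\|z\|\quad\Longrightarrow\quad\pi^0_l\operatorname{sgn}z_l\ge\tfrac12 . \tag{9}$$

By (2) and complementarity, a control $j$ is used at time to go $s$ only if it maximizes, within its group, the *score*
$$\gamma_j+\hat c_js-\hat G_j'\int_0^s\pi .$$
By (7) and (8), the slope of a score in $s$ is within $1/10$ of $1$, $0$ or $-1$, according to its type.

Group $i$ therefore uses type 1 for $s>\bar s_i$, type 2 for $\bar s_i>s>\underline s_i$, and type 3 for $s<\underline s_i$, where
$$\bar s_i\in\big[\tfrac56,\tfrac54\big]\,\tau_i/\omega,\qquad \underline s_i\in\big[\tfrac56,\tfrac54\big]\,\tau_i .$$
We call these periods the three *phases* of the group.

Put $\underline s_0=1$. For $0\le i\le D$, *run $i$* is the period $\underline s_i\ge s\ge\bar s_{i+1}$. We have $\bar s_{i+1}\le\frac54\omega\tau_i$, so its length lies between $\frac45\tau_i$ and $\frac54\tau_i$. During run $i$, the groups up to $i$ are in phase 3 and the others are in phase 1.

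The next lemma controls phases 1 and 2.

**Lemma 2.** *Let $X,Y$ be Lipschitz vector functions on $[t_a,t_b]$ such that, almost everywhere,*
$$\|\dot X\|,\|\dot Y\|\le\Lambda,\qquad \frac{d}{dt}X'Y\ge\frac{\|X\|+\|Y\|}{\Lambda}.$$

*(i) If $X(t_a)=0$, then at $t_b$ we have $X'Y\ge0$ and $\|X\|\le2\Lambda^2\|Y\|$. The same holds with $X$ and $Y$ exchanged.*

*(ii) If $t_b-t_a>\Lambda\big(|X'Y(t_a)|^{1/2}+|X'Y(t_b)|^{1/2}\big)$, then $X=Y=0$ at some point of the interval.*

*Proof.* (i) The Lipschitz bound gives $\int\|X\|\ge\|X(t_b)\|^2/(2\Lambda)$. Hence at $t_b$ we have $\|X\|\|Y\|\ge X'Y\ge\|X\|^2/(2\Lambda^2)$.

(ii) The function $f=X'Y$ is nondecreasing, and $\dot f\ge2\sqrt{|f|}/\Lambda$. Where $f\neq0$, the function $\operatorname{sgn}(f)\sqrt{|f|}$ increases at rate at least $1/\Lambda$. So $f$ vanishes on an interval of positive length. There $\dot f=0$, which forces $X=Y=0$. □

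Fix $1\le i\le D$. The $v_j$ are affinely independent and sum to zero. Within type 1 or type 2, we can therefore write $\hat c_j$ as a constant plus $v_j'\zeta$, where $\zeta=O^*(\epsilon)$ depends on the group and the type. Define
$$
\begin{aligned}
&\text{in phase 1:}&& X=\omega^{-4}\mu_i,&& Y=\omega^{-6}\zeta s-\omega^{-2}\int_0^s\pi^i;\\
&\text{in phase 2:}&& X=z,&& Y=\zeta s-\int_0^s(\pi^0+\pi^i).
\end{aligned}
$$
In both phases the controls in use maximize $v_j'Y$, and $\max_jv_j'Y\ge\|Y\|/(60m^2)$. By (6), $\dot X=\sum_ju_jv_j+O^*(\omega^3)$, so $Y'\dot X\ge\|Y\|/(100m^2)$. By (7) and (8), $X'\dot Y\ge\|X\|/4$. Thus Lemma 2 applies in both phases with $\Lambda=O^*(1)$. Also $Y[s]=O^*(s)$.

### 5.3. Cancellation of the noise

Define *residual drifts* $\rho^0,\dots,\rho^D\in\mathbb R^m$ by $\rho^0=(Ea)_0$ and
$$\rho^i_l=\rho^{i-1}_l+\delta_ib_i-\mathbf 1_{\{\rho_l^{i-1}>0\}}\,2\delta_i\big(b_i+\omega^{-2}(Ea)_{il}\big).$$
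Step $i$ subtracts $\delta_i(1+O^*(\omega^5))$ from a positive coordinate and adds such an amount to any other coordinate. We have $\|\rho^0\|_\infty\le\delta_0$, so induction gives
$$\|\rho^i\|_\infty\le(1+1/D)\delta_i=2\delta_{i+1}.$$

We shall need the event
$$|\rho^i_l|\ge\omega\delta_i\qquad\text{for all }l\text{ and all }0\le i<D. \tag{10}$$
Fix $l$, and condition on all the noise except the coordinate of $a$ that belongs to the unit column $\mathbf e^0_l$. That coordinate only shifts $\rho^0_l$, and $\rho^i_l-\rho^0_l$ takes at most $2^i$ fixed values. Hence the inequality in (10) fails for given $i,l$ with probability at most
$$2^i\big(\omega\delta_i/\epsilon+2^{-6n}\big)=O^*(\omega).$$
Together with Proposition 2, this shows that (10) and Assumption 2 both hold with probability at least $1-1/n$. We assume them from now on.

**Proposition 5.** *For $0\le i\le D$ the following hold.*

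*(i) For $1\le j\le i$, each $\mu_{jl}$ has sign opposite to $\rho^{j-1}_l$ throughout phase 3 of group $j$.*

*(ii) Throughout run $i$, $\|z\|\le15m\delta_i\tau_i$.*

*(iii) If $i<D$, then at the end of run $i$ we have $z_l\operatorname{sgn}\rho^i_l\ge\omega\delta_i\tau_i/20$ for all $l$.*

*Proof.* In phase 1 of a group $j\le D$ we have $\dot\mu_j=O^*(\omega^4)$. So (i) and (6) imply that during run $i$
$$\dot z=\rho^i+O^*(\omega^2\delta_i),\qquad \|\dot z\|\le3m\delta_i . \tag{11}$$
For $i=0$, claim (i) is empty, and (ii) and (iii) follow from (10), (11) and $z(0)=0$. Let $i\ge1$, and assume the claims for $i-1$. Recall that $\delta_{i-1}\tau_{i-1}=\tau_i$.

*Phase 1 of group $i$.* Since $\mu_i(0)=0$, Lemma 2(i) gives
$$\mu_i[\bar s_i]=O^*(\omega^4\bar s_i)=O^*(\omega^3\tau_i). \tag{12}$$

*Phase 2 of group $i$.* At its start, $z=O^*(\tau_i)$ and $Y=O^*(\tau_i/\omega)$. At its end, $z=O^*(\tau_i/\omega)$ and $Y=O^*(\tau_i)$. So $|z'Y|^{1/2}=O^*(\tau_i/\sqrt\omega)$ at both ends, while the phase lasts at least $\tau_i/(2\omega)$.

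By Lemma 2(ii), $z$ and $Y$ have a common zero in this phase. Apply Lemma 2(i) from that point. The values $\hat z=z[\underline s_i]$ and $\hat Y=Y[\underline s_i]$ then satisfy
$$\hat z'\hat Y\ge0,\qquad \hat Y=O^*(\|\hat z\|). \tag{13}$$

*A bound on $\hat z$.* Let $\bar\pi$ be the average of $\pi^0$ over run $i$, and let $l_i$ be the length of the run. By the definition of $Y$,
$$l_i\bar\pi=-\hat Y+O^*(\omega\tau_i). \tag{14}$$
With (13), this gives $\hat z'\bar\pi\le\|\hat z\|/10$. Suppose that $\|z-\hat z\|\le R$ throughout the run. Then (8) gives $\hat z'\pi^0\ge0.9\|\hat z\|-2R$ throughout the run. Therefore
$$\|\hat z\|\le3R. \tag{15}$$
Whatever the signs of the $\mu_j$, equation (6) gives $\dot z=O^*(\omega^5)$ in the run. Hence $\hat z=O^*(\omega^5\tau_i)$. By (13) and (14), it follows that $\bar\pi=O^*(\omega)$.

*Proof of (i).* In phase 2 of group $i$ we have $\dot\mu_i-\dot z=O^*(\omega^5)$. In phase 3 we have $\dot\mu_i=O^*(\omega^2)$. With (12) and the bound on $\hat z$, this shows that throughout phase 3
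$$\mu_i=-z[\bar s_i]+O^*(\omega^2\tau_i).$$
Claim (iii) for $i-1$ now gives (i).

*Proof of (ii).* By (11), we may take $R=\frac{15}4m\delta_i\tau_i$ in (15). Then $\|z\|\le4R$ throughout the run.

*Proof of (iii).* Suppose $\rho^i_l>0$; the other case is symmetric. By (10) and (11), $\dot z_l\ge0.9\,\omega\delta_i$ in the run. If (iii) failed, we would have $z_l\le-\omega\delta_i\tau_i/10$ on the first three quarters of the run. By (ii) and (9), $\pi^0_l\le-\frac12$ there. Thus $\bar\pi_l\le-\frac38+\frac14(1+\epsilon)$, which contradicts $\bar\pi=O^*(\omega)$. □

### 5.4. Counting the intervals

After run $D$, the derivative $\dot z$ equals $\rho^D$ plus the contribution of group $D+1$. We have $\delta_D=O^*(\omega^{2k+7})$. Hence, during phase 3 of the last group,
$$z=\chi\,w(\vartheta)+O^*(\omega^{2k+7}\tau_D),\qquad \chi\ge\tfrac12\omega^3\tau_D .$$
Here $\chi$ and $\vartheta$ depend continuously on time, and $\vartheta$ increases from $\frac14$ to a value in $(0.74,0.75)$. The error term has norm at most $\chi\lambda^k/100$.

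We now find the cheapest representation of this $z$. The columns (a) describe, in dual form, a deformed product of polygons as in Amenta and Ziegler [1].

Put $h_j=z_{j,1}+z_{j,2}$, $o_0=0$, and $o_j=\sum_{\nu\text{ odd}}x_{j\nu}$. If the states (b) vanish, the equations of block 0 become
$$\sum_\nu x_{j\nu}=h_j,\qquad \sum_\nu\theta_\nu x_{j\nu}=h_j\psi_j,\qquad\text{where}\quad\psi_j=\frac{z_{j,2}+\omega^2o_{j-1}}{h_j}. \tag{16}$$
In units of $\chi\lambda^j$ we have $h_j\in[0.99,1.01]$. For $j\ge2$ we also have $z_{j,2}\in[0.24,0.26]$ and $\omega^2h_{j-1}\in[0.495,0.505]$. So for $j\ge2$ and $0\le o_{j-1}\le h_{j-1}$, the number $\psi_j$ lies in $[0,1]$, and
$$o_{j-1}=0\ \Rightarrow\ \psi_j<\tfrac13,\qquad o_{j-1}=h_{j-1}\ \Rightarrow\ \psi_j>\tfrac23 . \tag{17}$$
The function $\psi_1$ stays in $[0,1]$ and moves from below $\frac13$ to above $\frac23$.

Solve (16) for $j=1,\dots,k$ in turn, each time using two consecutive points $\theta_\nu,\theta_{\nu+1}$ that enclose $\psi_j$. We claim that this is the unique cheapest representation.

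To prove it, choose multipliers $\beta_{j,1},\beta_{j,2}$ for $j=k,\dots,1$ so that the two chosen columns of level $j$ have reduced cost zero. Suppose that $j=k$, or that the multipliers of level $j+1$ are within $2\omega^2$ of 1. The reduced costs of level $j$ are then
$$1-\omega^2\theta_\nu(1-\theta_\nu)+\varepsilon_\nu-(1-\theta_\nu)\beta_{j,1}-\theta_\nu\beta_{j,2},\qquad|\varepsilon_\nu|\le5\omega^4 .$$
Their second differences in $\nu$ are at least $2\omega^2/M^2-20\omega^4>0$. All of them except the two chosen ones are therefore positive. Linear extrapolation from the two chosen points shows that $\beta_{j,1}$ and $\beta_{j,2}$ are within $\frac54\omega^2+15M\omega^4\le2\omega^2$ of 1. The induction thus continues. The columns (b) also have positive reduced cost, and the claim follows.

The optimal solution of (1) is therefore given by this representation throughout the last phase. When $\psi_j=\theta_\nu$, we have $o_j=h_j$ for odd $\nu$ and $o_j=0$ for even $\nu$. Each passage of $\psi_j$ across $[\frac13,\frac23]$ visits $\theta_{2k},\dots,\theta_{4k}$. So it makes $o_j$ move $2k$ times between $0$ and $h_j$, starting and ending at $0$. By (17), each of these moves makes $\psi_{j+1}$ pass across $[\frac13,\frac23]$.

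It follows that $o_k$ alternately rises and falls at least $(2k)^k$ times. Since $o_k$ is a linear function of $x$, the solution has at least $(2k)^k$ intervals. Finally $n=\Theta(k^2\log k)$, so $(2k)^k=2^{\Omega(\sqrt{n\log n})}$ and $\epsilon\ge n^{-7C}$. This proves Theorem 3. □

## 6. Discussion and Extensions

### 6.1. Some insights

The two bounds meet because they balance the same quantities. A basis carries at most $n$ bits, so choosing it can cancel about $n/k$ bits of noise in each of $k$ directions. In those directions there is room for $n^{\Theta(k)}$ bases of almost equal value, and the example needs about $k\log n$ bits of accuracy per direction to visit that many. Equating the two gives $k^2\log n\approx n$. Section 3 shows that no descending path does better. Section 5 shows that an optimal solution can find the required basis by itself, with boundary data that do not depend on the noise.

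### 6.2. Some extensions

Theorem 2 solves the perturbed problem for a given horizon. It is subexponential when $W/\epsilon^2$ is subexponential. It does not bound the number of pivots of the parametric algorithm of [19], which traces the solutions for all horizons, and the smoothed number of those pivots is not determined here.

In Theorem 3, as in the perturbation used in [19], only the rates are random. The example relies on exact and very small entries of $\gamma$ and of the matrices. We do not know whether a superpolynomial lower bound survives additive noise in these data as well.

## References

1. Amenta, N., Ziegler, G.M. (1999). Deformed products and maximal shadows of polytopes. *Contemporary Mathematics* **223**, 57–90.
2. Anderson, E.J. (1981). A new continuous model for job-shop scheduling. *International J. Systems Science* **12**, 1469–1475.
3. Bach, E., Black, A.E., Huiberts, S., Kafer, S. (2025). Beyond smoothed analysis: analyzing the simplex method by the book. arXiv:2510.21613.
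4. Bellman, R. (1953). Bottleneck problems and dynamic programming. *Proc. National Academy of Sciences* **39**, 947–951.
5. Christ, M., Yannakakis, M. (2022). The smoothed complexity of policy iteration for Markov decision processes. arXiv:2212.00083.
6. Cohen, A., Dahmen, W., DeVore, R. (2001). Adaptive wavelet methods for elliptic operator equations: convergence rates. *Mathematics of Computation* **70**, 27–75.
7. Daubechies, I., DeVore, R., Güntürk, C.S., Vaishampayan, V. (2006). A/D conversion with imperfect quantizers. *IEEE Trans. Information Theory* **52**, 874–885.
8. Etscheid, M., Röglin, H. (2017). Smoothed analysis of local search for the maximum-cut problem. *ACM Trans. Algorithms* **13**(2).
9. Fleischer, L., Sethuraman, J. (2005). Efficient algorithms for separated continuous linear programs: the multicommodity flow problem with holding costs and extensions. *Mathematics of Operations Research* **30**, 916–938.
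10. Grötschel, M., Lovász, L., Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization.* Springer, Berlin.
11. Murty, K.G. (1980). Computational complexity of parametric linear programming. *Mathematical Programming* **19**, 213–219.
12. Philpott, A.B., Craddock, M. (1995). An adaptive discretization algorithm for a class of continuous network programs. *Networks* **26**, 1–11.
13. Pullan, M.C. (1993). An algorithm for a class of continuous linear programs. *SIAM J. Control and Optimization* **31**, 1558–1577.
14. Pullan, M.C. (1995). Forms of optimal solutions for separated continuous linear programs. *SIAM J. Control and Optimization* **33**, 1952–1977.
15. Pullan, M.C. (1996). A duality theory for separated continuous linear programs. *SIAM J. Control and Optimization* **34**, 931–965.
16. Shindin, E., Masin, M., Weiss, G., Zadorojniy, A. (2021). Revised SCLP-simplex algorithm with application to large-scale fluid processing networks. arXiv:2103.04405.
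17. Shindin, E., Weiss, G. (2017). A simplex-type algorithm for continuous linear programs with constant coefficients. arXiv:1705.04959; published in *Mathematical Programming*.
18. Spielman, D.A., Teng, S.-H. (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* **51**, 385–463.
19. Weiss, G. (2008). A simplex based algorithm to solve separated continuous linear programs. *Mathematical Programming* **115**, 151–198. Our formulation and the statement numbers cited follow the manuscript of November 2002.
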